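# How Many Anchors Does Multiple Kernel Clustering Need? Sharp Thresholds for Uniform and Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine, with the exact constant, how many anchors are needed to recover the clusters of a multi-view isotropic Gaussian mixture. A procedure sees only the $s$ anchor columns of each $n\times n$ Gaussian kernel matrix. The answer depends on an explicit separation $D$, computed from the means, the dimensions and the number of anchors in each cluster. For uniform anchors, the threshold for exact recovery is $D=\sqrt{8\log n}$. Now let each anchor be chosen after the earlier columns have been read. If the raw data permit recovery and the dimensions are $o(n\log n)$, the threshold becomes $D=\sqrt{2\log n}+\sqrt{2\log(n/s)}$, at the best allocation of anchors to clusters. Three rounds attain it, and no number of rounds improves it. The lower bound rests on a geometric result: although anchor sets that preserve more separation can exist, no adaptive rule finds a better subspace than stratified random sampling.

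## 1. Introduction

Multiple kernel clustering becomes scalable when each base kernel matrix is replaced by a few of its columns. The samples indexing these columns are called anchors. Liang et al. (2024) combine this device with a generative model in which every view is an isotropic Gaussian mixture. They show that each Gaussian kernel matrix concentrates around an expectation that displays the clusters. Their algorithm, SMKC, runs on $s$ uniformly sampled columns, and they bound its distance from the full-matrix output by a multiple of $\sqrt{1/s-1/n}$.

That bound compares two runs of one algorithm. The generative model also has true labels, so it allows a different question: *how many columns contain enough information to recover the labels, and how much can be saved by choosing the columns well?*

We answer both parts. Our contributions are the following.

1. We compute how much separation between clusters is visible from a set of anchors. No adaptive rule can increase it, to leading order, except by changing the proportions of the clusters among the anchors.
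2. We find the sharp threshold for uniform anchors, for any fixed number of views and clusters and for general configurations of means.
3. We find the sharp threshold for adaptive anchors, which is strictly lower. Near the full-data threshold, the ratio between the two anchor budgets is unbounded.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the geometric results and the algorithms. Section 5 states the thresholds, Section 6 evaluates them, and Section 7 concludes. The proofs are in the appendix.

## 2. Related Work

Two lines of work are closest to ours.

### 2.1. Exact Recovery of Gaussian Mixtures

With all data available, the sharp threshold was found by Ndaoud (2022) for two clusters and by Chen & Yang (2021) for $k$ equal clusters. The closest result to ours is the sketch-and-lift method of Zhuang et al. (2022), which clusters a subsample of size $s$ and assigns the other points to the nearest centroid. Consider one view of dimension $d$, unit noise, equal clusters and minimum distance $\Delta$ between means. Under side conditions, their method succeeds above the boundary

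$$\frac{\Delta^4}{\Delta^2+2kd/s}=8\log n. \tag{1}$$

They suggest that the loss from subsampling is unavoidable for a single-epoch method of this type. They also introduce weighted sampling to equalize the clusters, again obtaining (1).

We prove that (1) is optimal for uniform anchors when the means form a regular simplex, and we give the correct threshold for other configurations and for several views. Our adaptive procedure goes below (1) even for the simplex.

### 2.2. Anchors and Adaptive Queries

Wang et al. (2019) bound the kernel $k$-means cost under Nyström approximation. Fernández et al. (2019) study its kernel query complexity, including an upper bound for Gaussian mixtures. These guarantees concern the objective value. Our embedding is landmark multidimensional scaling (de Silva & Tenenbaum, 2004).

The idea of spending queries on ambiguous points appears for block models in Gadde et al. (2016) and Basu et al. (2026). The underlying trade-off between errors and erasures goes back to Forney (1968). In our problem each query also changes the subspace in which every other point is observed, and this is the main difficulty in the lower bound.

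## 3. Notations and Assumptions

**Mathematical notations.** We write $L=\log n$. The number of views $V$, the number of clusters $k\ge2$ and the positive cluster probabilities $\pi=(\pi_1,\dots,\pi_k)$ are fixed. The means, the dimensions and $s$ may depend on $n$, and we assume $s\to\infty$. We write $a\precsim b$ for $a=O(b)$, and "w.h.p." for "with probability tending to one". Matrix norms are operator norms unless marked otherwise. We put $\omega=\min(s,L)^{1/4}$, so $\omega\to\infty$.

We use the model of Liang et al. (2024) with one known noise level per view, rescaled to unit variance per coordinate.

**Assumption 3.1.** The labels $y_i$ are i.i.d. with law $\pi$, and
$$x_i^{(v)}=\mu_{y_i}^{(v)}+z_i^{(v)},\qquad z_i^{(v)}\sim\mathcal N(0,I_{d_v}),$$
where the noise vectors are independent of each other and of the labels.

Let $\delta_{pq}^{(v)}=\mu_p^{(v)}-\mu_q^{(v)}$ and $\Delta_v=\max_{p,q}\|\delta_{pq}^{(v)}\|$. A vector without a superscript is the concatenation over views, except in arguments about one fixed view.

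**Assumption 3.2.** For every view, $\Delta_v^2\precsim\Lambda_v:=L+\sqrt{d_vL/s}$.

This is the scale on which the transition occurs, as (1) indicates. We assume no eigengap, and a view may carry no signal.

A *procedure* selects $s$ anchors, reads their columns in all $V$ Gaussian kernel matrices, and outputs a partition. It achieves *exact recovery* if this is the true partition. It is *uniform* if the anchors form a uniformly random subset, as in SMKC with common anchor indices. It is *adaptive* if each anchor may depend on the earlier columns and a random seed. This covers $k$-means++ seeding, farthest-point sampling, and greedy or randomly pivoted Cholesky.

The bandwidths are known, so a column gives the distances from its anchor to all samples. For anchors $a,b$ and arbitrary samples $i,j$, a procedure can therefore compute, in each view,

$$2\langle x_a-x_b,x_i-x_j\rangle=\|x_a-x_j\|^2+\|x_b-x_i\|^2-\|x_a-x_i\|^2-\|x_b-x_j\|^2. \tag{2}$$

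## 4. Motivation and Method

We first identify the separation that anchors reveal, and then build the algorithms on it.

### 4.1. The Separation Visible from the Anchors

Let $m\in[0,\infty)^k$ be an allocation of anchors to clusters, with total $|m|$. Let $\bar\mu^{(v)}=\sum_pm_p\mu_p^{(v)}/|m|$, and define

$$S_v=\sum_p m_p(\mu_p^{(v)}-\bar\mu^{(v)})(\mu_p^{(v)}-\bar\mu^{(v)})^\top,\qquad D_{pq,v}^2(m)=\delta_{pq}^{(v)\top}S_v(S_v+d_vI)^{-1}\delta_{pq}^{(v)}.$$

Put $D_{pq}^2=\sum_vD_{pq,v}^2$ and $D(m)=\min_{p\ne q}D_{pq}(m)$. The thresholds involve

$$D_{\rm unif}=D(s\pi),\qquad D_*=\max_{|m|=s}D(m),\qquad D_\infty=\min_{p\ne q}\|\delta_{pq}\|.$$

Lemma A.1 shows that

$$D_{pq,v}^2(m)\ge\frac{\|\delta_{pq}^{(v)}\|^4}{\|\delta_{pq}^{(v)}\|^2+d_v(1/m_p+1/m_q)}, \tag{3}$$

with equality when $k=2$.

In each view, the distances to the anchors determine a point's projection onto their affine hull and its distance from that hull. The first theorem limits the separation that survives this projection.

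**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, consider any adaptive procedure with $s\le n/2$. Let $m$ be the cluster counts of its anchors, and let $P$ project each view onto the span of the anchor differences. Then w.h.p., for all $p\neq q$,*
$$\|P\delta_{pq}\|^2\le D_{pq}^2(m+s\omega^{-1/2}\mathbf 1)+o(L).$$
*In particular, $\min_{p\ne q}\|P\delta_{pq}\|^2\le D_*^2+o(L)$.*

**Remark.** The conclusion is false for arbitrary anchor sets. Take $V=1$, $k=2$, $\|\delta_{12}\|^2=aL$, $s=n^\beta$ with $0<\beta<1$, and $d=sL$. Then $D_*^2=a^2L/(a+4)$. From each cluster, select the $s/2$ points lying farthest outward along the line through the means. The difference of the two averages has squared component $(a'+o(1))L$ along this line, where $\sqrt{a'}=\sqrt a+2\sqrt{2(1-\beta)}$. Its squared orthogonal component is $(4+o(1))L$. These anchors retain at least $(aa'/(a'+4)-o(1))L$, which exceeds $D_*^2$ by a constant factor. Theorem 4.1 says that such a set cannot be found within the column budget.

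For a set $B$ of anchors, let $W_B^{(v)}$ contain their top $\min(k-1,d_v)$ orthonormal principal directions in view $v$. Let $W_B$ be the block diagonal matrix of these, and let $\bar x_B$ be the average anchor. The embedding
$$\phi_B(x)=W_B^\top(x-\bar x_B)$$
has dimension less than $Vk$, and (2) computes it for every sample.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, fix $c>0$ and a deterministic pool of $O(s)$ indices. W.h.p., every subset $B$ of the pool with $|B|\le s$ and cluster counts $m\ge cs\mathbf 1$ satisfies*
$$\|\phi_B(\mu_p)-\phi_B(\mu_q)\|^2\ge D_{pq}^2(m)-o(L)\quad\text{for all }p\ne q.$$

**Remark.** Random anchors in the right proportions thus attain the limit in Theorem 4.1. Adaptivity has one further use. The column of an anchor compares it with all $n$ samples, so an ambiguous point can be resolved by making it an anchor.

### 4.2. Proposed Method

Fix a small $\eta>0$ and a set $\mathcal C$ of $\lceil\omega\rceil$ non-anchors. The *basic classifier on $B$* splits $\phi_B(\mathcal C)$ into $k$ groups by single linkage. It takes the group averages as centers and assigns each point to the nearest center. Groups are named in the order of their smallest indices.

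**Algorithm 1 (uniform anchors).** Split the anchors into $\lceil1/\eta\rceil$ nearly equal folds. Label each fold by the basic classifier on the anchors outside it. Label the non-anchors by the first of these classifiers.

**Algorithm 2 (adaptive anchors).** Split the indices into $\mathcal C$, a second set $\mathcal C'$ of the same size, and two halves $I_1,I_2$. Let $B_j$ consist of the first $\lfloor\eta s\rfloor$ indices of $I_j$.

1. **Pilot round.** Read the columns of $B_1\cup B_2\cup\mathcal C'$. Give final labels to $\mathcal C\cup\mathcal C'$ by the basic classifier on $B_1$. Give provisional labels to $I_j\setminus B_j$ by the basic classifier on $B_j$. Let $\hat\mu_{j,p}$ be the average of the points of $I_j\setminus B_j$ with provisional label $p$. These averages are used only through (2).
2. **Stratified round.** Choose an allocation $m$ as in Section 4.3. Let $B$ contain, for each $p$, the first $m_p$ points of $I_1\setminus B_1$ with provisional label $p$, and read its columns. Take as centers the averages of $\phi_B$ over the groups of $\mathcal C'$. A non-anchor in $I_1\cup I_2$ is *settled* if its embedding is within
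$$\rho=\sqrt{2\log(n/s)}+2\eta\sqrt L$$
of a center. It then receives the label of the nearest center.
3. **Final round.** Read the columns of the unsettled non-anchors in $I_1\cup I_2$, stopping with failure if there are more than $\eta s/2$. Fix $a\in\mathcal C'$. For each $i\in I_{3-j}$ without a final label, and each $i\in\mathcal C'$, compute
$$g_j(i)=\big(\langle x_i^{(v)}-x_a^{(v)},\ \hat\mu_{j,p}^{(v)}-\hat\mu_{j,k}^{(v)}\rangle\big)_{v,p}.$$
Assign each such $i\in I_{3-j}$ to the nearest group mean of $g_j(\mathcal C')$. Use the Mahalanobis distance given by the pseudoinverse of the pooled within-group covariance of $g_j(\mathcal C')$.

### 4.3. Optimization of the Allocation

Let $G_v$ be the Gram matrix of the vectors $\sqrt{m_p}(\mu_p^{(v)}-\bar\mu^{(v)})$. It is a linear function of the squared distances $\|\delta_{pq}^{(v)}\|^2$, and

$$D_{pq,v}^2(m)=c^\top h_v(G_v)c,\qquad c=\frac{e_p}{\sqrt{m_p}}-\frac{e_q}{\sqrt{m_q}},\qquad h_v(t)=\frac{t_+^2}{t_++d_v}. \tag{4}$$

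We estimate $\|\delta_{pq}^{(v)}\|^2$ by $\langle\bar x'_p-\bar x'_q,\hat\mu_{1,p}-\hat\mu_{1,q}\rangle$ in view $v$, where $\bar x_p'$ is the average of group $p$ of $\mathcal C'$. Substitution in (4) gives an estimate of $D(m)$. We maximize it over the allocations whose entries are positive multiples of $\lfloor\eta s\rfloor$ and whose total is at most $(1-3\eta)s$. This grid has bounded size.

## 5. Theoretical Analysis

We consider the cost of the algorithms and then their optimality.

**1. Storage and computational complexity.** For large $n$, both algorithms read at most $s$ columns per view. They use $O(Vns)$ storage and $O(Vns+Vs^3)$ operations beyond the kernel evaluations. Neither needs the means or $\pi$.

**2. The recovery thresholds.** Fix $\varepsilon\in(0,1)$, and take $\eta$ small enough in terms of $\varepsilon$ and $k$.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, with $s\le n/2$.*

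*(a) If $D_{\rm unif}\ge(1+\varepsilon)\sqrt{8\log n}$, Algorithm 1 achieves exact recovery w.h.p.*

*(b) If $D_{\rm unif}\le(1-\varepsilon)\sqrt{8\log n}$, every uniform procedure fails w.h.p.*

**Remark.** For an equally weighted regular simplex, $D_{\rm unif}^2$ is the left side of (1). In that case the threshold in (a) is that of Zhuang et al. (2022), and (b) shows that no other use of the same columns improves it.

**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold, with $s=o(n)$, and put*
$$\gamma_s=\sqrt{2\log n}+\sqrt{2\log(n/s)}.$$

*(a) If $D_*\ge(1+\varepsilon)\gamma_s$, $D_\infty\ge(1+\varepsilon)\sqrt{8\log n}$ and $\max_vd_v=o(n\log n)$, Algorithm 2 achieves exact recovery w.h.p.*

*(b) If $D_*\le(1-\varepsilon)\gamma_s$ or $D_\infty\le(1-\varepsilon)\sqrt{8\log n}$, every adaptive procedure fails w.h.p.*

**Remark.** Both lower bounds hold for each configuration of means, in every dimension, and even for procedures that know the means and have unlimited time. The two terms of $\gamma_s$ have separate roles. The largest embedded noise vector has length about $\sqrt{2\log n}$. All but about $s$ points lie within $\sqrt{2\log(n/s)}$ of their center, and the budget only allows the others to be queried. No point may therefore land that close to a wrong center.

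**Corollary 5.3.** *Let $V=1$, $k=2$, $d=\lfloor n^\beta\rfloor$ with $0<\beta\le1$, and $\|\mu_1-\mu_2\|^2=a\log n$ with $a>8$. Put $b=2(1+\sqrt{1-\beta})^2$. Up to a factor $1+o(1)$, the numbers of uniform and adaptive anchors necessary and sufficient for exact recovery are*
$$s_{\rm unif}=\frac{8}{\pi_1\pi_2\,a(a-8)}\cdot\frac d{\log n},\qquad s_{\rm adapt}=\frac{4b}{a(a-b)}\cdot\frac d{\log n}.$$

**Remark.** To obtain this, use equality in (3), note that the best allocation is $(s/2,s/2)$, and solve for $s$ using $\log s/\log n\to\beta$. As $a\downarrow8$, the first constant diverges and the second stays bounded.

## 6. Examples

The following values come from the asymptotic formulas. We report no simulations.

**The gain from adaptivity.** Table 1 evaluates Corollary 5.3 for balanced clusters, where rebalancing contributes nothing.

Table 1: Required anchors, in units of $d/\log n$.

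| $a$ | Uniform | Adaptive, $d=n^{3/4}$ | Adaptive, $d=n$ |
|---|---|---|---|
| 8.1 | 39.5 | 0.617 | 0.162 |
| 9 | 3.56 | 0.444 | 0.127 |
| 16 | 0.250 | 0.098 | 0.036 |

**The configuration of the means.** Take three equally likely clusters on a line, with consecutive gaps $\Delta$. Then $D_{\rm unif}^2=\Delta^4/(\Delta^2+3d/(2s))$, so a quarter of the anchors required by (1) suffice. The best allocation uses only the two outer clusters and gives $D_*^2=\Delta^4/(\Delta^2+d/s)$. Equal allocation is therefore not always optimal.

**Several kernels against one.** For two balanced clusters, $D_{\rm unif}^2=\sum_v\Delta_v^4/(\Delta_v^2+4d_v/s)$. By Cauchy–Schwarz, this is at least the value for a single kernel on the concatenated views. Equality holds exactly when $\Delta_v^2/d_v$ is the same in all views.

## 7. Conclusions and Limitations

We have found the exact recovery thresholds for uniform and adaptive anchors. To leading order, the whole benefit of adaptivity is obtained by allocating anchors among clusters and querying ambiguous points.

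The results have the following limitations.

1. The numbers of clusters and views are fixed. Each view has one known noise level, whereas Liang et al. (2024) let it vary between clusters.
2. The adaptive upper bound requires $d_v=o(n\log n)$.
3. Procedures read whole columns. Entrywise queries and anchors outside the sample are not covered.
4. Theorem 5.1(b) applies to SMKC with common anchors, but we do not determine whether SMKC attains the threshold.

## A. Proof

We use three standard results.

- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **(F2)** A density $e^{-U}$ on an interval with $U''\ge c>0$ has variance at most $1/c$ (Brascamp & Lieb, 1976).
- **(F3)** For martingale differences $w_j$ and $\alpha>1$, the quantities $\mathbb E|\sum w_j|^\alpha$ and $\mathbb E(\sum w_j^2)^{\alpha/2}$ agree up to factors depending only on $\alpha$ (Burkholder, 1973).

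Call a view *small* if $d_v\le sL/\omega$, and *large* otherwise. Put $u=sL/\omega^2$. In a large view, with its index omitted, Assumption 3.2 gives

$$s\le u\le \frac d\omega,\qquad \frac sd\le\frac\omega L,\qquad \frac{s\Delta^2}{d}\precsim\omega,\qquad \frac{s\Delta^4}d\precsim\omega L. \tag{5}$$

We also use $\omega/s\le1/\omega$.

### A.1. The proof of Theorem 4.2

**Lemma A.1.** *The function $D_{pq,v}^2$ is nondecreasing in each coordinate and satisfies (3). For $0<c\le1$, we have $D_{pq,v}^2(cm)\ge cD_{pq,v}^2(m)$. Moreover, $D_{pq,v}^2(m)\le\min(\Delta_v^2,|m|\Delta_v^4/d_v)$, which is $O(L)$ when $|m|\precsim s$.*

*Proof.* The form $w^\top Sw=\min_t\sum_pm_p(\langle w,\mu_p\rangle-t)^2$ is nondecreasing in $m$. So is $S(S+dI)^{-1}=I-d(S+dI)^{-1}$. Setting all counts except $m_p,m_q$ to zero gives (3). The scaling bound follows from $ct/(ct+d)\ge ct/(t+d)$. The last claim follows from $\|S\|\le|m|\Delta^2$ and $\min(\Lambda,s\Lambda^2/d)\le4L$. □

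Fix a large view and a set of $t$ samples, $1\le t\le s$, with cluster counts $m$. Let $P$ project onto the span of their differences. Let $b_p$ be $\mu_p$ minus its projection onto their affine hull. Call the set *regular* if, for all $p,q$,

$$\big|\|P\delta_{pq}\|-D_{pq,v}(m)\big|\le C_0\sqrt{L/\omega},\quad \|b_p\|^2\le C_0d\Big(\frac1t+\frac\omega s\Big),\quad \langle b_q,\delta_{pq}\rangle^2\le\frac{C_0dL}\omega. \tag{6}$$

**Lemma A.2.** *Take a pool of $O(s)$ independent samples with fixed labels. For a large enough constant $C_0$, all its nonempty subsets of size at most $s$ are regular with probability at least $1-4e^{-u}$.*

*Proof.* Let $Z$ have the noise vectors as columns, and let $U$ project onto the span of the differences of the means. By (F1), with the stated probability, all singular values of $Z$ are $\sqrt d+O(\sqrt u)$ and $\|UZ\|\precsim\sqrt u$. These bounds pass to every subset of columns.

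Write the data matrix of a subset as $X=M+Z$, and let $\delta=\delta_{pq}$. For $\alpha\perp\mathbf 1$, put $\|\alpha\|_*^2=\|M\alpha\|^2+d\|\alpha\|^2$. Since $M\alpha$ and $\delta$ lie in the range of $U$, (5) gives
$$\|X\alpha\|^2=(1+O(\omega^{-1/2}))\|\alpha\|_*^2,\qquad |\langle\delta,Z\alpha\rangle|\precsim\Delta\sqrt{u/d}\,\|\alpha\|_*\precsim\sqrt{L/\omega}\,\|\alpha\|_*.$$
We also have
$$\|P\delta\|=\max_{\alpha\perp\mathbf 1}\frac{\langle\delta,X\alpha\rangle}{\|X\alpha\|},\qquad D_{pq,v}(m)=\max_{\alpha\perp\mathbf 1}\frac{\langle\delta,M\alpha\rangle}{\|\alpha\|_*},$$
with both sides zero when $t=1$. As $D_{pq,v}\precsim\sqrt L$, the first bound in (6) follows.

Let $\bar x$ be the average of the subset. Then $b_q=(I-P)(\mu_q-\bar x)$ and $\|\mu_q-\bar x\|^2\precsim\Delta^2+d/t$. This gives the second bound. It also gives
$$\langle b_q,\delta\rangle^2\precsim\Delta^4+\Delta^2u+d(1/t+\omega/s)\|P\delta\|^2.$$
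By the first bound and Lemma A.1, $\|P\delta\|^2\precsim\min(L,t\omega L/s)+L/\omega$. Together with (5), this proves the third bound. □

*Proof of Theorem 4.2.* Work in one view and condition on the labels. By (F1), w.h.p. the noise of the pool satisfies $\|Z\|\precsim\sqrt d+\sqrt s$ and $\|UZ\|\precsim\sqrt s$. In a large view it also satisfies $\|Z^\top Z-dI\|\precsim\sqrt{ds}$. These bounds pass to $B$.

Let $J$ be the centering matrix, $\bar X=XJ$, $\bar M=MJ$ and $W=W_B^{(v)}$. The rank of $\bar M$ is at most $\min(k-1,d)$. Also $\delta=\bar M\alpha$ for some $\alpha$ with $\|\alpha\|^2=1/m_p+1/m_q\precsim1/s$.

In a small view, optimality of the truncated SVD gives $\|(I-WW^\top)\bar M\|\le2\|Z\|$. Hence $\|(I-WW^\top)\delta\|^2\precsim d/s+1=o(L)$. This suffices because $D_{pq,v}\le\|\delta\|$.

In a large view,
$$\bar X^\top\bar X=\bar M^\top\bar M+dJ+E,\qquad\|E\|\precsim\sqrt{ds}+s\Delta=o(d).$$
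Let $Y$ contain the eigenvectors of $\bar X^\top\bar X$ in $\mathbf 1^\perp$ other than the top $k-1$. By Weyl's inequality, their eigenvalues are within $\|E\|$ of $d$. It follows that $\|Y^\top\bar M^\top\bar M\|\le2\|E\|$. Since $\bar X^\top\delta=\bar M^\top\bar M\alpha+JZ^\top\delta$,
$$\|(P-WW^\top)\delta\|^2\precsim\frac{\|Y^\top\bar X^\top\delta\|^2}d\precsim\frac{\|E\|^2/s+s\Delta^2}d\precsim\omega=o(L).$$
Lemma A.2 gives $\|P\delta\|^2\ge D_{pq,v}^2(m)-o(L)$. Summing over the views completes the proof. □

### A.2. The proof of Theorem 4.1

A procedure sees how far a candidate lies from the current hull, but not in which direction. We show that this distance says little about the direction.

**Lemma A.3.** *Let $g\sim\mathcal N(0,I_\ell)$ with $\ell\ge4$. Let $b\in\mathbb R^\ell$, $\theta=\|b\|^2$ and $\bar r=\sqrt{\ell+\theta}$. Write $f_\theta$ for the density of $\|b+g\|^2$, and $\nu_r$ for the law of the direction of $b+g$ given that its norm is $r$.*

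*(a) $f_\theta(r^2)\precsim\ell^{-1/2}e^{-(r-\bar r)^2/16}$.*

*(b) $\mathrm{KL}(\nu_r\|\nu_{r'})\le\theta(r-r')^2/(2(\ell-3))$.*

*(c) Suppose that $\theta,\theta'\precsim\ell$, $1\le L\le\ell$ and $|\theta-\theta'|\le\sigma\sqrt{\ell L}$ with $\sigma\le1$. Then*
$$\Big|\log\frac{f_{\theta'}(r^2)}{f_\theta(r^2)}\Big|\precsim\sigma\big(L+(r-\bar r)^2\big).$$

*Proof.* (a) For $|w|\le1/8$,
$$\log\mathbb Ee^{w\|b+g\|^2}=-\tfrac\ell2\log(1-2w)+\frac{w\theta}{1-2w}\le w\bar r^2+4w^2\bar r^2.$$
Under the exponentially tilted law, the squared norm contains an independent summand $\chi^2_{\ell-1}/(1-2w)$. Its density is therefore $O(\ell^{-1/2})$. Undoing the tilt gives $f_\theta(r^2)\precsim\ell^{-1/2}\exp(-w(r^2-\bar r^2)+4w^2\bar r^2)$. Take $w=(r-\bar r)/(8(r+\bar r))$.

(b) Let $\psi(\kappa)=\log\mathbb E\exp(\kappa e_1)$, where $e$ is uniform on the unit sphere. The laws $\nu_r$ form an exponential family with parameter $\kappa=r\sqrt\theta$ and log-partition function $\psi$. The tilted density of $e_1$ is proportional to $(1-t^2)^{(\ell-3)/2}\exp(\kappa t)$, so (F2) gives $0\le\psi''\le1/(\ell-3)$. Taylor's theorem now gives (b).

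(c) We have $f_\theta(r^2)=f_0(r^2)\exp(-\theta/2+\psi(r\sqrt\theta))$. Hence $\partial_\theta\log f_\theta(r^2)=(w-1)/2$, where now $w=r\psi'(r\sqrt\theta)/\sqrt\theta\ge0$. The radial function $\exp\psi(\|x\|)$ equals its own Laplacian, so $\psi''+\psi'^2+(\ell-1)\psi'/\kappa=1$. Multiplying by $r^2$ and rearranging,
$$(w-1)\big(\theta(w+1)+\ell-1\big)=r^2-\ell-\theta+1-r^2\psi''.$$
Thus $|w-1|\precsim(|r^2-\ell-\theta|+1)/\ell$. Integration bounds the log ratio by a constant times
$$|\theta-\theta'|\big(|r^2-\bar r^2|+|\theta-\theta'|+1\big)/\ell.$$
Finally, use $|r^2-\bar r^2|\precsim(r-\bar r)^2+\sqrt\ell\,|r-\bar r|$. □

**The information available after $t$ anchors.** We may assume that the procedure selects exactly $s$ distinct anchors $a_1,\dots,a_s$. Put $A_t=\{a_1,\dots,a_t\}$. In a large view, let $H_t$ be their affine hull and let $r_{i,t}$ be the distance from $x_i$ to $H_t$.

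Let $\mathcal F_0$ be generated by the labels and the seed. For $t\ge1$, let $\mathcal F_t$ also contain:

- all data in the small views;
- the indices and vectors of the first $t$ anchors;
- in each large view, the projection of every non-anchor onto $H_t$, and its distance $r_{i,t}$.

These σ-fields increase. The listed observations determine the columns read, so $a_{t+1}$ is $\mathcal F_t$-measurable. Let $\mathcal G_t$ be $\mathcal F_t$ enlarged by $x_{a_{t+1}}$, with $\mathcal G_s=\mathcal F_s$.

*Given $\mathcal F_t$, the non-anchor vectors are independent across samples and views. Each has its Gaussian law conditioned on its own listed observations, as if the hulls were fixed.* This is immediate for a deterministic sequence of anchors. The event that an adaptive procedure selects a given sequence is measurable with respect to the seed and the observations for that sequence. Conditioning on it therefore changes nothing. By independence, revealing $x_{a_{t+1}}$ leaves the laws of the other non-anchors unchanged.

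Fix a large view, and let $b_{p,t}$ be the residual of $\mu_p$ from $H_t$. Let $f_{i,t}$ and $\bar r_{i,t}$ be the objects of Lemma A.3 for $\ell=d-t+1$ and $b=b_{y_i,t}$. By (5), $\ell\sim d$.

**Lemma A.4.** *For every $i$ and every $(\mathcal G_t)$-stopping time $T\le s$,*
$$\mathbb E\big[e^{(r_{i,T}-\bar r_{i,T})^2/32};\ T\ge1,\ i\notin A_T\big]\precsim1.$$

*Proof.* For $t\ge1$, put $N_t=\mathbf 1\{i\notin A_t\}f_{i,t}(r_{i,t}^2)^{-1/2}$. Condition on $\mathcal G_t$, suppose $i\notin A_{t+1}$, and let $e$ be the unit direction added to the hull. The coordinate of the residual of $x_i$ along $e$ has density
$$w\mapsto\varphi(w-\langle b_{y_i,t},e\rangle)\,\frac{f_{i,t+1}(r_{i,t}^2-w^2)}{f_{i,t}(r_{i,t}^2)},\qquad |w|<r_{i,t},$$
where $\varphi$ is the standard normal density. Since $r_{i,t+1}^2=r_{i,t}^2-w^2$, integration gives $\mathbb E[N_{t+1}^2\mid\mathcal G_t]\le N_t^2$. By Jensen's inequality, $N_t$ is a supermartingale.

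Lemma A.3(a) and $\mathbb E\bar r_{i,1}^2\le2d+\Delta^2\precsim d$ give
$$\mathbb EN_1\le\mathbb E\int f_{i,1}^{1/2}\precsim d^{-1/4}\,\mathbb E\bar r_{i,1}\precsim d^{1/4}.$$
The same lemma gives $d^{1/4}e^{(r_{i,t}-\bar r_{i,t})^2/32}\precsim N_t$ when $i\notin A_t$. Apply optional stopping at $\max(T,1)$. □

**Lemma A.5.** *For every adaptive procedure, w.h.p. all of $A_1,\dots,A_s$ are regular in every large view.*

*Proof.* Fix a large view. Let $\mathbb P$ be the law of the sequence $(y_{a_t},H_t)_{t\le s}$, stopped at its first irregular term. Define a second law $\mathbb Q$, stopped in the same way. Under $\mathbb Q$, the next label has the same conditional law given the past of this sequence. The hull, however, is extended by a fresh sample from that cluster.

The fresh samples can be taken successively from $k$ independent lists of length $s$. Applying Lemma A.2 to the union of the lists gives $\mathbb Q(\text{irregular})\le4e^{-u}$.

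The first step has the same law under $\mathbb P$ and $\mathbb Q$. At step $t+1$, conditionally on $\mathcal F_t$, the true new direction has law $\nu_r$ with $r=r_{a_{t+1},t}$. Under $\mathbb Q$, its law is a mixture of the $\nu_{r'}$, where $r'$ is the distance of a fresh sample from the hull. Write $\bar r=\bar r_{a_{t+1},t}$. Conditionally on the past,
$$\mathbb E(r'-\bar r)^2\le\mathrm{Var}(r'^2)/\bar r^2\le4.$$
Summing Lemma A.4 over $i$ and using Jensen's inequality gives $\mathbb E(r-\bar r)^2\precsim L$, however the anchor is chosen.

The chain rule, joint convexity of relative entropy, Lemma A.3(b) and the second bound in (6) now yield
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\precsim L\sum_{t<s}\Big(\frac1t+\frac\omega s\Big)\precsim L(\log s+\omega)=o(u).$$
The last step uses $\omega\le s^{1/4}$. For any event $E$, we have $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Hence $\mathbb P(\text{irregular})\to0$. □

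*Proof of Theorem 4.1.* For $t\geq1$, let $P_t$ be the identity in the small views and the projector onto the directions of $H_t$ in the large views. Put $m'=m+s\omega^{-1/2}\mathbf 1$. In a small view, (3) gives $\|\delta_{pq}^{(v)}\|^2\le D_{pq,v}^2(m')+2L\omega^{-1/2}$. In a large view, we use Lemma A.5 and monotonicity. Thus w.h.p.

$$\|P\delta_{pq}\|^2\le\|P_s\delta_{pq}\|^2\le D_{pq}^2(m')+o(L). \tag{7}$$

Since $|m'|=(1+o(1))s$, Lemma A.1 gives $D^2(m')\le D_*^2+o(L)$. □

### A.3. The proofs of Theorems 5.1(b) and 5.2(b)

We compare the true labeling with those differing in one label, as in Abbe et al. (2016). To handle adaptivity, we use moment bounds for likelihood-ratio martingales, in the spirit of Biggins (1992).

**Lemma A.6.** *Fix $\beta\in[0,1]$ and a set $\mathcal I$ of at least $n/2$ indices. Suppose that a procedure selects at most $s'$ anchors in $\mathcal I$, where $s'\le n^{\beta+o(1)}$ and $s'=o(n)$. If w.h.p.*
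$$\min_{p\ne q}\|P_s\delta_{pq}\|^2\le\bar\tau:=2(1-\varepsilon)(1+\sqrt{1-\beta})^2L,$$
*then the procedure fails w.h.p.*

*Proof.* Fix $p\ne q$. Put $\delta=\delta_{pq}$, $P_0=0$, $\tau_t=\|P_t\delta\|^2$ and $\mathcal J=\{i\in\mathcal I:y_i=q\}$. W.h.p. $|\mathcal J|\ge cn$ for a constant $c>0$. In Steps 1–3 we condition on labels with this property. Lemma A.4 holds conditionally on the labels, by the same proof.

*Step 1: likelihood ratios.* For $i\in\mathcal J$ and $|\lambda|\le2$, let
$$R_{i,t}(\lambda)=\mathbb E\big[e^{\lambda\langle z_i,\delta\rangle-\lambda^2\|\delta\|^2/2}\mid\mathcal F_t\big].$$
For $i\notin A_t$, this is the likelihood ratio of the observations of sample $i$ under the means $\mu_q+\lambda\delta$ and $\mu_q$. Thus, for $t\ge1$,
$$\log R_{i,t}(\lambda)=\lambda\langle z_i,P_t\delta\rangle-\frac{\lambda^2\tau_t}2+\sum_{\text{large views}}\log\frac{f_{\theta'}(r_{i,t}^2)}{f_\theta(r_{i,t}^2)},$$
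where, in each view, $\theta=\|b_{q,t}\|^2$ and $\theta'=\|b_{q,t}+\lambda(I-P_t)\delta\|^2$.

Let $T_i$ be the largest $t\in\{0,\dots,s\}$ such that $i\notin A_t$, $\tau_t\le\bar\tau$, and $A_1,\dots,A_t$ are regular in all large views. This is a $(\mathcal G_t)$-stopping time, because $\mathcal G_t$ reveals the next anchor. The process $R_{i,t\wedge T_i}(\lambda)$ is a $(\mathcal G_t)$-martingale starting at one. Given $\mathcal G_t$, the next increments are independent across $i$.

Write $R_i=R_{i,T_i}$ and $\zeta_i=\langle z_i,P_{T_i}\delta\rangle$. Regularity and (5) give $(\theta-\theta')^2\precsim dL/\omega$ and $\theta,\theta'\precsim d$. By Lemma A.3(c),

$$\big|\log R_i(\lambda)-\lambda\zeta_i+\lambda^2\tau_{T_i}/2\big|\le\xi_i:=\frac C{\sqrt\omega}\Big(L+\sum_{\text{large views}}(r_{i,T_i}-\bar r_{i,T_i})^2\Big). \tag{8}$$

We set $\xi_i=0$ if $T_i=0$. By Lemma A.4 and Hölder's inequality, $\mathbb Ee^{C'\xi_i}\le n^{o(1)}$ for every constant $C'$. By the same lemma and a union bound, $\max_i\xi_i=o(L)$ w.h.p.

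*Step 2: the anchors remove little likelihood.* Set $\lambda=\sqrt{1-\beta}/(1+\sqrt{1-\beta})\le1/2$. Then
$$\lambda^2\bar\tau/2=(1-\varepsilon)(1-\beta)L,\qquad(1-\lambda)^2\bar\tau/2=(1-\varepsilon)L.$$
We claim that w.h.p.

$$\sum_{i\in\mathcal J\setminus A_s}R_i(\lambda)\ge cn/2. \tag{9}$$

If $\beta=1$, then $\lambda=0$ and (9) follows from $s'=o(n)$. Otherwise put $\alpha=1+\varepsilon$. For fixed $\kappa\in(1,2]$, (8) gives
$$R_i(\lambda)^\alpha\le R_i(\kappa\alpha\lambda)^{1/\kappa}\exp\big(\alpha(\kappa\alpha-1)\lambda^2\bar\tau/2+3\xi_i\big).$$
Apply Hölder's inequality with $\mathbb ER_i(\kappa\alpha\lambda)=1$. Since $\kappa>1$ is arbitrary,
$$\mathcal M:=\sum_{i\in\mathcal J}\mathbb ER_i(\lambda)^\alpha\le n^{1+\varepsilon(1-\varepsilon^2)(1-\beta)+o(1)}.$$
In particular, $(1+s')^{\alpha-1}\mathcal M=o(n^\alpha)$.

Order the increments of all the stopped martingales first by time and then by sample. They form a single martingale difference sequence. Apply (F3), then subadditivity of $x^{\alpha/2}$, and then (F3) for each sample. This gives
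$$\mathbb E\Big|\sum_{i\in\mathcal J}(R_i(\lambda)-1)\Big|^\alpha\precsim\mathcal M=o(n^\alpha).$$
Hölder's inequality also gives
$$\mathbb E\Big(\sum_{i\in\mathcal J\cap A_s}R_i(\lambda)\Big)^\alpha\le (s')^{\alpha-1}\mathcal M=o(n^\alpha).$$
These two bounds prove (9).

*Step 3: the wrong labels have large total likelihood.* Put $h=\varepsilon/8$. By Markov's inequality, $\sum_{\mathcal J}R_i(\lambda-h)\le nL$ w.h.p. Suppose that this bound, (9), the bound on $\max_i\xi_i$ and the conclusion of Lemma A.5 all hold. Suppose also that $\tau:=\tau_s\le\bar\tau$. Then $T_i=s$ for all $i\in\mathcal J\setminus A_s$.

The function $\Phi(x)=\log\sum_{i\in\mathcal J\setminus A_s}e^{x\zeta_i}$ is convex. By (8),
$$\Phi(\lambda)\ge L+\lambda^2\tau/2-o(L),\qquad\Phi(\lambda-h)\le L+(\lambda-h)^2\tau/2+o(L).$$
Convexity gives $\Phi(1)\ge\Phi(\lambda)+(1-\lambda)(\lambda-h/2)\tau-o(L)$. Using (8) again and $\bar\tau\le8L$,

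$$\log\sum_{i\in\mathcal J\setminus A_s}R_{i,s}(1)\ge L-\frac{(1-\lambda)^2+h}2\,\tau-o(L)\ge\frac{\varepsilon L}3. \tag{10}$$

*Step 4: the posterior.* There are finitely many pairs, so w.h.p. (10) holds for at least one. Give the procedure the means and all observations in $\mathcal F_s$ except the labels. Changing the true label of a non-anchor $i$ from $q$ to $p$ multiplies the posterior probability by $(\pi_p/\pi_q)R_{i,s}(1)$. Hence w.h.p. the true labeling has posterior probability at most $n^{-\varepsilon/4}$. An output partition corresponds to at most $k!$ labelings. Its success probability is therefore at most $o(1)+k!\,n^{-\varepsilon/4}$. □

*Proof of Theorem 5.1(b).* Condition on the anchor indices, and let $\mathcal I$ be their complement. W.h.p. $m'\le(1+o(1))s\pi$, so (7) gives $\min_{p\neq q}\|P_s\delta_{pq}\|^2\le D_{\rm unif}^2+o(L)$. Apply Lemma A.6 with $s'=0$ and $\beta=0$. □

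*Proof of Theorem 5.2(b).* By passing to subsequences, we may assume that $\log s/L\to\beta$ and that one of the two hypotheses holds throughout. If $D_*\le(1-\varepsilon)\gamma_s$, apply (7) and Lemma A.6 with $\mathcal I=[n]$ and $s'=s$.

Otherwise, some $\delta=\delta_{pq}$ has $\|\delta\|\le(1-\varepsilon)\sqrt{8L}$. Reveal all the data. The number of indices with $y_i=q$ and $\langle z_i,\delta\rangle\ge\|\delta\|^2/2$ is binomial with mean tending to infinity. Changing any one of these labels to $p$ does not decrease the likelihood. The posterior probability of the truth thus tends to zero in probability, and we conclude as in Step 4. □

### A.4. The proofs of Theorems 5.1(a) and 5.2(a)

**Lemma A.7.** *Let $B$ be a fixed set disjoint from $\mathcal C$. Suppose that w.h.p. the points $\phi_B(\mu_p)$ are at least $c\sqrt L$ apart, for a constant $c>0$. Then w.h.p. the basic classifier partitions $\mathcal C$ correctly, and its conditional error probability on any sample outside $B\cup\mathcal C$ is at most $n^{-c^2/8+o(1)}$.*

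*Proof.* Given the anchors, the vectors $W_B^\top z_i$ for $i\notin B$ are independent standard Gaussians of bounded dimension. Since $|\mathcal C|\to\infty$ and $|\mathcal C|=o(L)$, w.h.p. $\mathcal C$ meets every cluster and all its embedded noise vectors have length $o(\sqrt L)$. Single linkage is then correct, and each center is within $o(\sqrt L)$ of its embedded mean. An error on another sample requires $\|W_B^\top z_i\|\ge(c/2-o(1))\sqrt L$. Apply (F1). □

*Proof of Theorem 5.1(a).* Condition on the anchor indices. W.h.p., the anchors outside each fold have counts at least $(1-2\eta)s\pi$. By Theorem 4.2 and Lemma A.1, Lemma A.7 applies with $c=(1+\varepsilon/2)\sqrt8$. A union bound over the samples finishes the proof. The classifiers use consistent names because they share $\mathcal C$. □

*Proof of Theorem 5.2(a).* Let $m^*$ attain $D_*$.

*The pilot round.* W.h.p., the counts of each $B_j$ are at least $(\eta\min_p\pi_p/2)m^*$. By Theorem 4.2 and Lemma A.1, Lemma A.7 applies with some $c>0$. Let the *pool* consist of the first $\lceil2s/\min_p\pi_p\rceil$ indices of $I_1\setminus B_1$. By Markov's inequality, after renaming the clusters, the following hold w.h.p.:

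- all labels on $\mathcal C\cup\mathcal C'$ are correct;
- only $o(n)$ provisional labels are wrong;
- only $o(s)$ provisional labels in the pool are wrong.

By (F1), the full noise matrix of view $v$ has norm $O(\sqrt{d_v}+\sqrt n)$ w.h.p. The average noise of any group of size proportional to $n$ is then $O(1+\sqrt{d_v/n})=o(\sqrt L)$. Therefore

$$\hat\mu_{j,p}=\sum_qF^{(j)}_{qp}\mu_q+o(\sqrt L), \tag{11}$$

where $F^{(j)}=I+o(1)$ has column sums one.

*The allocation.* By (11), $\hat\mu_{1,p}-\hat\mu_{1,q}=\delta_{pq}^{(v)}+o(\sqrt{\Lambda_v})$ in view $v$. This vector is independent of the noise in $\mathcal C'$. So the estimated squared distances have error $o(\Lambda_v)$ w.h.p.

On the grid, $G_v$ has norm $O(s\Lambda_v)$ and is estimated with error $o(s\Lambda_v)$. In (4), we have $\|c\|^2\precsim1/s$ and $0\le h_v'(t)\le\min(1,2t_+/d_v)$. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm. The error in (4) is therefore $o(\min(\Lambda_v,s\Lambda_v^2/d_v))=o(L)$.

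Round the entries of $(1-(k+3)\eta)m^*$ up to positive multiples of $\lfloor\eta s\rfloor$. The result lies on the grid. By Lemma A.1, for small $\eta$ the chosen allocation satisfies, w.h.p.,

$$D(m)\ge(1+\varepsilon/2)\gamma_s. \tag{12}$$

*The stratified round.* The grid has bounded size, so it suffices to analyze each fixed $m$ satisfying (12). W.h.p., $B$ lies in the pool and has true counts $m+o(s)$. Theorem 4.2 shows that the embedded means are at least $D(m)-o(\sqrt L)$ apart. For fixed $m$, the embedding is independent of $\mathcal C'$, so the centers have error $o(\sqrt L)$ w.h.p.

For $i\in(I_1\setminus B_1)\cup(I_2\setminus B_2)$, let $B^{(i)}$ be the set selected when $i$ is skipped. The matrix $W_{B^{(i)}}$ is independent of $z_i$, and $B^{(i)}=B$ whenever $i\notin B$. Thus, for $t\ge\sqrt{Vk}$,
$$\Pr\big(i\notin B,\ \|W_B^\top z_i\|>t\big)\le2e^{-(t-\sqrt{Vk})^2/2}.$$
Consequently, w.h.p. only $o(s)$ of these non-anchors have embedded noise longer than $\sqrt{2\log(n/s)}+\eta\sqrt L$. All the others are settled, so the final round stays within budget.

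Also, w.h.p. none has embedded noise longer than $\sqrt{2L}+\eta\sqrt L$. The distance from each to every wrong center is then at least
$$(1+\varepsilon/2)\gamma_s-\sqrt{2L}-\eta\sqrt L-o(\sqrt L)>\rho,$$
provided $\eta<\varepsilon/6$. Every settled point is therefore labeled correctly.

*The final round.* Let $P'$ project each view onto the span of the differences of the $\hat\mu_{j,p}$. The vector $(F^{(j)})^{-1}(e_p-e_q)$ is bounded and has sum zero. Combining the averages in (11) with these coefficients gives $\|(I-P')\delta_{pq}\|=o(\sqrt L)$. Hence w.h.p. $\|P'\delta_{pq}\|\ge(1+\varepsilon/2)\sqrt{8L}$ for all $p\ne q$.

The features $g_j(i)$ are an injective affine image of $P'x_i$. The Mahalanobis rule is invariant under this map, so we may analyze it on $P'x_i$. The projector $P'$ has bounded rank and depends only on the samples in $I_j\cup\mathcal C$. It is thus independent of those in $\mathcal C'\cup I_{3-j}$.

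It follows that, w.h.p., the group means on $\mathcal C'$ have error $o(1)$, and the pooled covariance is $I+o(1)$ on the range of $P'$. By (F1), also $\max_{i\in I_{3-j}}\|P'z_i\|\le(1+o(1))\sqrt{2L}$ w.h.p. This is below half the smallest separation by a constant factor. The rule would therefore label every point of $I_{3-j}$ correctly, and in particular those to which it is applied. □
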